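# $L_2$-Regularized Empirical Risk Minimization Has Smooth Calibration Error $\Theta(1/\log^* n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

It has been proposed that minimizing a proper loss with $L_2$ regularization produces calibrated predictions on every data distribution. We determine the rate at which this happens. For Gaussian and Laplace kernel machines and for two-layer ReLU networks with weight decay, under the squared or cross-entropy loss, the worst-case smooth calibration error is $\Theta(1/\log^* n)$. Here $\log^*$ is the iterated logarithm, and the regularization strength is tuned optimally over essentially the whole range covered by norm-based generalization bounds. Error $\varepsilon$ therefore requires a sample whose size is a tower of exponentials of height $\Theta(1/\varepsilon)$. The lower bound holds in dimension $O(\log n)$, applies to every bounded kernel that represents linear functions, and survives Platt and temperature scaling. Under polynomially decaying regularization the error stays above an absolute constant, which disproves a recently stated guarantee for universal kernels. The upper bound needs no assumption on the distribution and covers multiclass prediction.

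## 1 Introduction

A predictor is calibrated if, among the inputs to which it assigns probability $v$, a fraction $v$ have a positive label. Calibration can be enforced after training, for instance by histogram binning, at a rate polynomial in the sample size $n$ [14]. A basic question is whether this step is needed, or whether ordinary training already does the work.

Błasiok et al. [4] showed that a predictor has small smooth calibration error (CE) exactly when Lipschitz post-processing cannot reduce its loss by much. They deduced a guarantee for population risk minimization with a regularizer under which post-processing is cheap. Fujisawa and Futami [9] asked the corresponding question for the method used in practice, $L_2$-regularized empirical risk minimization (ERM). They treated classes closed under post-processing and observed that common kernels lack this property. For such kernels they stated a slower polynomial rate. They left the improvement of that rate, and the multiclass case, as open problems.

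We find the optimal rate, and it is slower than every fixed iterate of the logarithm. Our contributions are as follows.

First, we prove a lower bound for two-layer ReLU networks and for every bounded kernel that represents linear functions (Theorem 1). One distribution forces smooth CE $\Omega(1/\log^* n)$ at all admissible regularization strengths simultaneously, so no tuning rule avoids it. Platt scaling and temperature scaling do not remove this error, even with unlimited held-out data. For the usual schedules, such as $\lambda=n^{-1/3}$, the bound is an absolute constant. In particular, Theorem 7 of [9] is false.

Second, we prove a matching upper bound for two-layer networks and for a class of kernels that includes the Gaussian and Laplace kernels (Theorem 2). It holds in every dimension and for any number of classes. Along a rapidly decreasing sequence of regularization strengths, the training smooth CEs have a bounded *sum*. The two theorems together give the exact order of the error as a function of the tuning range (Corollary 1).

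Third, we examine two possible remedies. Kernel ridge regression has constant worst-case error all the way down to the ridgeless limit (Theorem 3). Weight decay on ReLU networks of any fixed depth leaves error $\Omega(1/\log n)$ (Theorem 4).

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. The logarithm is natural unless a base is shown. We write $\log^* x$ for the number of applications of $\log_2$ needed to bring $x$ to at most $1$.

### 2.1 Binary and Multiclass Classification

Inputs lie on the unit sphere $\mathbb S^{d-1}$. In the binary case $\mathcal Y=\{0,1\}$, and we set $K=2$ and $r=1$. In the multiclass case $\mathcal Y$ is the standard basis of $\mathbb R^K$ and $r=K$. The training set $S$ consists of $n$ independent draws from a distribution $\mathcal D$, and we identify $S$ with its empirical distribution.

A score is a function $g:\mathbb S^{d-1}\to\mathbb R^r$, and its prediction is $f=\nabla\psi(g)$. We consider two losses.

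- The **squared loss** has $\psi(u)=\frac12\|u\|_2^2$ and $\ell(u,y)=\frac12\|u-y\|_2^2$.
- The **cross-entropy loss** has $\psi(u)=\log\sum_{y\in\mathcal Y}e^{u\cdot y}$ and $\ell(u,y)=\psi(u)-u\cdot y$.

In both cases $\nabla_u\ell(g(x),y)=f(x)-y$. We write $L_P(g)=\mathbb E_P\,\ell(g(X),Y)$.

### 2.2 Calibration Metric

**Definition 1 (smooth CE [3, 11, 15]).** For a distribution $P$,
$$\mathrm{smCE}(f,P)=\sup_h\ \mathbb E_P\big[h(f(X))\cdot(Y-f(X))\big],$$
where $h:\mathbb R^r\to[-1,1]^r$ ranges over maps whose coordinates are $1$-Lipschitz in the $\ell_1$ norm.

For binary predictions in $[0,1]$ this is the metric used in [9]. For multiclass predictions it is the *full* smooth CE of [11].

### 2.3 Models and Regularized ERM

Every model has the form $g=b+g'$ with an unpenalized intercept $b\in\mathbb R^r$.

**Kernel machines:** Let $k$ be a continuous kernel with $k(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H$. Let $\|g\|$ be the least norm of $g'$ in $\mathcal H^r$ over all decompositions $g=b+g'$, and set $p=2$.

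**Two-layer networks:** Let $\bar x=(x,1)$ and $g'(x)=\sum_io_i\,\mathrm{ReLU}(w_i\cdot\bar x)$, with more than $nr$ neurons and weight decay $\frac\lambda2\sum_i(\|o_i\|_2^2+\|w_i\|_2^2)$. By rescaling the neurons and applying Carathéodory's theorem, every global minimizer also solves a convex problem [2, 16]. In that problem, $g'=\int\mathrm{ReLU}(w\cdot\bar x)\,d\nu(w)$ for an $\mathbb R^r$-valued measure $\nu$ on unit vectors, $\|g\|$ is the least total variation of such a measure, and the penalty is $\lambda\|g\|$. We work with the convex problem and set $p=1$.

In both models the coordinates of $g'$ are bounded by $2\|g\|$. The scalar functions $g'$ of norm at most $1$ have Rademacher complexity at most $C/\sqrt n$ on any $n$ points.

We parametrize the regularization by the *capacity* $R=\lambda^{-1/p}$ and let
$$\hat g_R\in\operatorname*{argmin}_g\ L_S(g)+R^{-p}\|g\|^p,\qquad \hat f_R=\nabla\psi(\hat g_R).$$
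All results hold for any choice of minimizers. Under the cross-entropy loss, a label absent from $S$ is dropped from the sum defining $\psi$ and so receives probability zero.

**Lemma 1.** Let $g$ minimize $L_P(g)+R^{-p}\|g\|^p$, and put $\ell_0=\max(1,\log K)$. Then

1. $L_P(g)\le\ell_0$ and $\|g\|\le\ell_0R$;
2. $|\mathbb E_P[(Y-f)\cdot v]|\le2\ell_0\|v\|/R$ for every $v$ in the model, and in particular $\mathbb E_Pf=\mathbb E_PY$;
3. $\mathbb E_P[(Y-f)\cdot g]\ge0$.

*Proof.* For the first claim, compare $g$ with $0$. For the other two, compare $g$ with $g\pm\epsilon v$ and with $(1-\epsilon)g$, and let $\epsilon\downarrow0$. ∎

## 3 Calibration Rates of Regularized Empirical Risk Minimization

Suppose the capacity may be tuned in an interval $[R_-,R_+]$. We take $R_-$ to be at least a constant, because $R\to0$ gives a constant predictor, which is calibrated but uninformative. We take $R_+\le\sqrt n/\log^2n$. Up to the logarithmic factor, this is the whole range in which norm-based bounds, including those of [9], are nonvacuous. The calibration error turns out to be governed by the *height* of the interval,
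$$H=\log^*R_+-\log^*R_- .$$

**Table 1.** Worst-case smooth CE after optimal tuning, in the binary case.

| Model | Tuning range | Smooth CE | Result |
|---|---|---|---|
| Any kernel representing linear functions; two-layer network | height $H$ | $\Omega(1/(1+H))$ | Theorem 1 |
| Gaussian or Laplace kernel; two-layer network | height $H\ge12$ | $\Theta(1/H)$ | Corollary 1 |
| Gaussian or Laplace kernel, squared loss | $0<\lambda\le\log^{-6}n$ | $\Omega(1)$ | Theorem 3 |
| ReLU network of depth $T$ | $1/n\le\lambda\le c/(T\log n)$ | $\Omega(1/(T\log n))$ | Theorem 4 |

### 3.1 A Lower Bound for Kernels and Two-Layer Networks

**Scaling methods:** In the binary case define the centered score $z=g-\frac12$ for the squared loss and $z=g/4$ for the cross-entropy loss. *Platt scaling* [17] replaces $z$ by $\alpha z+\beta$, and *temperature scaling* [13] replaces it by $\alpha z$. We give both methods unlimited held-out data, so their parameters minimize the population risk.

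**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Consider binary classification with either loss. The model is either a two-layer network, in which case $A=1$, or a kernel machine in which $\|x\mapsto e\cdot x\|\le A$ for every unit vector $e$. Suppose
$$\max(C,A^2)\le R_-\le R_+\le\frac{\sqrt n}{\log^2n},\qquad d\ge C\log R_+ .$$
Then there is a distribution $\mathcal D$ such that, with probability at least $1-1/n$,
$$\mathrm{smCE}(\hat f_R,\mathcal D)\ge\frac{c}{1+H}\qquad\text{for all }R\in[R_-,R_+].$$
The same bound holds if $\hat f_R$ is clipped to $[0,1]$, or recalibrated by Platt scaling or temperature scaling.

*Proof outline.* All conditional label probabilities lie in a narrow band around $1/2$. Lemma 1(3) then shows that one fixed test function detects every excursion of the score outside a slightly wider band. Errors from different regions of the input space cannot cancel.

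Next, for each large integer $D$, we build a distribution on which an excursion must occur whenever $D^{40}\le R\le2^{D/4}$. In this window the model is large enough to fit a linear trend in a certain variable, but too small to flatten the trend where the label probability levels off. A mixture of $O(1+H)$ such distributions covers $[R_-,R_+]$. The full proof is in Appendix A.1. ∎

The kernel need not be invariant or smooth, and it may be chosen as a function of $n$ and $d$.

**Consequence for standard schedules:** If $R_-\ge\log\log n$, then $H\le3$ for large $n$, and the error is at least an absolute constant. Theorem 7 of [9] asserts that kernel ridge regression with any bounded universal kernel has smooth CE $O\big((\lambda+(\lambda n)^{-1/2})^{1/2}\big)$ at constant confidence, regardless of the distribution and dimension. At $\lambda=n^{-1/3}$ this is $O(n^{-1/6})$, which Theorem 1 contradicts for the Gaussian kernel. Universality identifies the infimum of the *unregularized* risk with the Bayes risk. The argument in [9] omits the approximation error that remains at a fixed $\lambda>0$.

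### 3.2 A Matching Upper Bound

**Definition 2.** A kernel is *$M$-regular* if $k(x,x')=\kappa(x\cdot x')$, where $\kappa(u)=\sum_{i\ge0}a_iu^i$ has nonnegative coefficients and
$$\kappa(1)\le1,\qquad a_i\ge e^{-Mi^2}\ \ (i\ge1),\qquad\kappa(1)-\kappa(u)\le M(1-u)^{1/M}\ \ (0\le u\le1).$$

Gaussian and Laplace kernels of any fixed bandwidth are regular, with $M$ independent of $d$. Indeed, each is a mixture of the kernels $e^{-t\|x-x'\|_2^2}=e^{-2t}e^{2t\,x\cdot x'}$. This gives $a_i\ge\rho^i/i!$ for some $\rho>0$, and the Hölder condition is immediate. A regular kernel satisfies the hypothesis of Theorem 1 with $A=a_1^{-1/2}$.

**Theorem 2.** Consider a two-layer network (with $M=1$) or an $M$-regular kernel, in any dimension and with $K$ classes. Let $\Gamma=\log K$ for the cross-entropy loss and $\Gamma=K$ for the squared loss. There is a constant $C_M$, depending only on $M$, such that the following holds. Let
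$$R_0\ge\max(K,C_M),\qquad R_{j+1}=2^{2^{2^{R_j}}}.$$
Then for every sample $S$ and every $m$,
$$\sum_{j=1}^m\mathrm{smCE}(\hat f_{R_j},S)\le C\,\Gamma .$$
Suppose further that $m\ge2$ and $R_{m+1}\le n$. Let $\hat\jmath$ minimize the training smooth CE over $m/2\le j\le m$. Then for every $\mathcal D$, with probability at least $1-1/n$,
$$\mathrm{smCE}(\hat f_{R_{\hat\jmath}},\mathcal D)\le C\,\Gamma/m .$$

*Proof outline.* Write $f_j=\hat f_{R_j}$. The model is not closed under post-processing, but it approximates every $h(f_j)$ with norm far below $R_{j+1}$. By Lemma 1(2), the residual of $f_{j+1}$ is therefore almost orthogonal to all Lipschitz functions of earlier predictors. This yields
$$\mathrm{smCE}(f_j,S)\le\Delta_{j-1}\Delta_j+3/R_{j-1},\qquad\Delta_j^2=\mathbb E_S\|f_{j+1}-f_j\|_1^2 .$$
The sum of the $\Delta_j^2$ is controlled by the total decrease of the loss. The full proof is in Appendix A.2. ∎

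The post-processing inequality of [4] bounds the smooth CE by the *square root* of a loss decrease, and would give only $m^{-1/2}$. The product $\Delta_{j-1}\Delta_j$ is of the same order as the loss decrease, which is what makes the rate sharp.

**The exact rate:** Let $\mathcal E_n(R_-,R_+)$ be the infimum of all $\varepsilon$ with the following property. For every $d$ and every $\mathcal D$, with probability at least $1/2$, some $R\in[R_-,R_+]$ satisfies $\mathrm{smCE}(\hat f_R,\mathcal D)\le\varepsilon$.

**Corollary 1.** Consider binary classification with either loss, and a two-layer network or an $M$-regular kernel. If $R_-$ exceeds a constant depending only on $M$, $R_+\le\sqrt n/\log^2n$, and $H\ge12$, then
$$c/H\le\mathcal E_n(R_-,R_+)\le C/H .$$
For constant $R_-$ and $R_+=\sqrt n/\log^2n$, the error is $\Theta(1/\log^*n)$. The sample size needed for error $\varepsilon$ is a tower of twos of height $\Theta(1/\varepsilon)$.

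*Proof.* The lower bound is Theorem 1. For the upper bound, apply Theorem 2 with $R_0=R_-$ and the largest $m$ such that $R_{m+1}\le R_+$. Each step raises $\log^*$ by $3$, so $m\ge H/3-2\ge H/6$. ∎

### 3.3 Vanishing Regularization and Deep Networks

**Small $\lambda$:** For kernels, Theorem 1 covers $\lambda\ge(\log^4n)/n$. Weaker regularization does not rescue ridge regression.

**Theorem 3.** Fix a regular kernel and consider binary classification with the squared loss. For all sufficiently large $n$, there are a dimension $d$ and a distribution $\mathcal D$ such that, with probability at least $1-2/n$, the ridge predictor has smooth CE at least $c$ for every $\lambda\in(0,\log^{-6}n]$.

**Depth:** Consider networks
$$g(x)=b+W_T\,\mathrm{ReLU}\big(W_{T-1}\cdots\mathrm{ReLU}(W_1x)\big)$$
with hidden widths at least $2$ and penalty $\lambda\sum_l\|W_l\|_F^2$. No fixed depth gives a polynomial rate.

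**Theorem 4.** Fix $T\ge2$ and either binary loss. For all sufficiently large $n$, there is a distribution in dimension $O(\log n)$ such that, with probability at least $1-1/n$, every global minimizer at every $\lambda\in[1/n,\ c/(T\log n)]$ has smooth CE at least $c/(T\log n)$.

## 4 Related Work

**Calibration from loss minimization:** The closest works are [4] and [9], discussed above. Błasiok et al. [5] proved that population loss minimization over networks of a given size yields multicalibration for all but a few sizes. Theorem 2 borrows their observation that the loss cannot drop many times. In their setting depth is unrestricted, so post-processing adds only a few nodes. Theorem 1 shows that the price changes drastically for kernels and shallow networks under $L_2$ regularization. Futami and Nitanda [10] obtained polynomial smooth CE rates for kernel boosting and two-layer networks under margin assumptions. Our results make no assumption on the distribution.

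**Approximation by kernels and shallow networks:** Daniely, Linial and Shalev-Shwartz [7] proved lower bounds for learning halfspaces with arbitrary kernels. We take two ideas from them. One is to reduce to univariate polynomials by spherical harmonics. The other is to control such a polynomial with a small amount of widely spread noise. The inner-product embedding that we use for networks comes from Daniely [6]. Approximating a Lipschitz link by a polynomial inside a kernel space goes back to Shalev-Shwartz, Shamir and Sridharan [18]. These works concern a single exponential gap. A calibration lower bound needs more, since an inaccurate predictor can be calibrated and since calibration errors in a mixture can cancel. Lemmas 3 and 5 address these two points.

**Tower-type bounds:** Iterating a fast-growing function until an energy stabilizes is standard in the theory of regularity lemmas; see [8] for a recent use close to multicalibration. Gowers [12] showed that towers are unavoidable in Szemerédi's lemma. Theorem 1 plays the analogous role for calibration by regularized ERM, with a different construction.

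## 5 Conclusion and Limitation

For standard kernels and two-layer networks, tuned $L_2$-regularized ERM is calibrated on every distribution, but its worst-case rate is exactly $1/\log^*n$. Regularization alone therefore offers no usable distribution-free guarantee for these models, whereas nonparametric recalibration does.

The results concern worst-case distributions and global minimizers, and the constants are not optimized. They are consistent with good calibration on benign data. For the squared loss, the upper bound concerns the unclipped predictor. Theorems 1 and 3 use different distributions for their two ranges of $\lambda$. For networks of depth three or more, we prove only the lower bound of Theorem 4, and the exact rate remains open.

## A Proofs

We use three elementary facts. First, ReLU on $[-2,2]$ has a continuous piecewise linear extension of period $8$. Hence
$$\mathrm{ReLU}(\zeta)=\sum_{l\in\mathbb Z}c_l\,e^{\mathrm i\pi l\zeta/4}\quad(|\zeta|\le2),\qquad|c_l|\le C/(1+l^2).\tag{1}$$

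Second, Taylor's formula writes any $\varphi\in C^2[-1,1]$ as $\varphi(-1)+\varphi'(-1)\mathrm{ReLU}(\zeta+1)+\int_{-1}^1\varphi''(a)\mathrm{ReLU}(\zeta-a)\,da$. So in the network model, for a unit vector $e$,
$$\|x\mapsto\varphi(e\cdot x)\|\le C\big(|\varphi'(-1)|+\sup|\varphi''|\big).\tag{2}$$

Third, let $\mathrm{Br}(u,u')=\psi(u)-\psi(u')-\nabla\psi(u')\cdot(u-u')$. For scores $g,\tilde g$ with predictions $f,\tilde f$,
$$L_P(g)-L_P(\tilde g)=\mathbb E_P\,\mathrm{Br}(g,\tilde g)+\mathbb E_P[(Y-\tilde f)\cdot(\tilde g-g)].\tag{3}$$
For the squared loss, $\mathrm{Br}(g,\tilde g)=\frac12\|f-\tilde f\|_2^2$. For the cross-entropy loss it is a Kullback–Leibler divergence, and so is at least $\frac12\|f-\tilde f\|_1^2$ by Pinsker's inequality.

### A.1 Proof of Theorem 1

Here labels are binary, so $\ell_0=1$. Fix $\theta=1/32$. Call a distribution *balanced* if $\eta(x)=\mathbb E[Y\mid X=x]$ satisfies $|\eta-\frac12|\le\theta$.

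In terms of the centered score, $f=\frac12+\chi(z)$, where $\chi(z)=z$ for the squared loss and $\chi(z)=\frac12\tanh2z$ for the cross-entropy loss. In both cases $\chi$ is odd and
$$0\le\chi'\le1,\qquad|\chi''|\le2,\qquad\chi'\ge\tfrac34\ \text{ on }[-2\theta,2\theta].$$
Set $q=2$ for the squared loss and $q=1$ for the cross-entropy loss. On a balanced distribution,
$$L_{\mathcal D}(g)\le2\quad\Longrightarrow\quad\mathbb E|z|^q\le C\ \text{ and }\ \mathbb E(Y-f)^2\le C.\tag{4}$$
For the cross-entropy loss, this holds because the conditional risk is at least $(\frac12-\theta)|g|$.

Let $J_R(g)=L_{\mathcal D}(g)+R^{-p}\|g\|^p$. It has a minimizer $g_R^*$, by weak compactness of norm balls and coercivity in the intercept. Call $g$ *$\epsilon$-optimal* if $J_R(g)\le J_R(g_R^*)+\epsilon$. The penalty is convex, so optimality of $g_R^*$ gives
$$R^{-p}\big(\|g\|^p-\|g_R^*\|^p\big)\ge\mathbb E[(Y-f_R^*)(g-g_R^*)].$$
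Adding this to (3), every $\epsilon$-optimal $g$ satisfies
$$\mathbb E(f-f_R^*)^2\le2\epsilon.\tag{5}$$

#### Step 1: From the sample to the population

**Lemma 2.** Let $\mathcal D$ be balanced, $n\ge C$, and $\bar R=\sqrt n/\log^2n$. With probability at least $1-1/n$, the score $\hat g_R$ is $\epsilon_n$-optimal for all $R\in[1,\bar R]$, where $\epsilon_n=C/\sqrt{\log n}$.

*Proof.* With probability at least $1-1/(3n)$, the mean label in $S$ lies in $[0.3,0.7]$. By Lemma 1(2), the mean prediction equals the mean label. So each $\hat g_R$ and each $g_R^*$ takes a value at most $1$ and a value at least $-1$. Its oscillation is at most $4\bar R$. All these scores therefore belong to
$$\mathcal G=\{g:\|g\|\le\bar R,\ \sup|g|\le5\bar R\}.$$
This class has worst-case Rademacher complexity $\mathfrak R\le C\bar R/\sqrt n$, and the loss on it is at most $\bar\ell=C\bar R^2$.

We use Theorem 1 of [19]. For a nonnegative loss with second derivative at most $1$ in absolute value, it states that with probability $1-\delta$, all $g\in\mathcal G$ satisfy
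$$L_{\mathcal D}(g)\le L_S(g)+C\big(\omega\sqrt{L_S(g)}+\omega^2\big),\qquad\omega=\mathfrak R\log^{3/2}n+\sqrt{\bar\ell\log(1/\delta)/n}.$$
Taking $\delta=1/(3n)$ gives $L_{\mathcal D}(\hat g_R)\le L_S(\hat g_R)+C/\sqrt{\log n}$ for all $R$.

Now take a geometric grid of values of $\lambda$ in $[\bar R^{-p},1]$, starting at $\bar R^{-p}$ and with ratio $1+1/\log n$. It has $O(\log^2n)$ points. The loss of a population minimizer has mean at most $1$ and variance at most $\bar\ell$. By Bernstein's inequality, with probability at least $1-1/(3n)$, every grid capacity $R'$ satisfies $L_S(g_{R'}^*)\le L_{\mathcal D}(g_{R'}^*)+C/\log n$.

Given $R$, let $R'\ge R$ be the nearest grid capacity. Then
$$L_S(\hat g_R)+R^{-p}\|\hat g_R\|^p\le L_S(g_{R'}^*)+R^{-p}\|g_{R'}^*\|^p\le J_{R'}(g_{R'}^*)+\frac C{\log n}\le J_R(g_R^*)+\frac C{\log n}.$$
Combining this with the previous paragraph proves the lemma. ∎

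#### Step 2: Excursions cannot cancel

Let $[z]$ denote $z$ clipped to $[-2\theta,2\theta]$, and define
$$V(f)=\mathbb E\big[(Y-f)\,[z]\big].$$
As a function of $f$, the quantity $[z]$ is $2$-Lipschitz and bounded by $1$. Hence $\mathrm{smCE}(f,\mathcal D)\ge V(f)/2$.

**Lemma 3.** If $\mathcal D$ is balanced, then every bounded score satisfies
$$V(f)\ge\mathbb E[(Y-f)z]+\tfrac\theta2\,\mathbb E(|z|-2\theta)_+ .$$
Clipping $f$ to $[0,1]$ does not decrease $V$.

*Proof.* We have $V(f)=\mathbb E[(Y-f)z]+\mathbb E[(f-\eta)(z-[z])]$. If $z>2\theta$, then $f-\eta\ge\chi(2\theta)-\theta\ge\theta/2$. The case $z<-2\theta$ is symmetric. Replacing $f$ by its clipped version $\bar f$ leaves $[z]$ unchanged and adds $\mathbb E[(f-\bar f)[z]]\ge0$. ∎

#### Step 3: A variable on which the model acts like a polynomial

Fix a large integer $D$ and let $B=D^{16}$. Let $\rho$ be the equal mixture of the uniform distributions on $[-\frac12,\frac12]$ and on $\{\pm1/B,\pm8/B\}$.

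**Lemma 4.** Fix a block of $8D+2$ coordinates. There are distributions $P_s$ for $|s|\le\frac12$, supported on unit vectors in this block, and a scalar function $t$ in the model, with the following properties.

1. We have $t=Bs$ on the support of $P_s$, and $t=0$ on vectors orthogonal to the block. Moreover $\|t\|\le CABD$.
2. For every scalar $g$ in the model there is a polynomial $Q$ of degree at most $D$ with
$$\int|\mathbb E_{P_s}g-Q(s)|\,d\rho(s)\le C\,2^{-D/2}\|g\|.$$

*Proof.* We recall two facts about the sphere $\mathbb S^{4D}$ [1, Chapter 2]. Let $\phi=\sum_l\phi_l$ be the expansion of an $L^2$ function into spherical harmonics. As a function of $e$, the average of $\phi$ over $\{x:x\cdot e=s\}$ equals $\sum_lG_l(s)\phi_l(e)$ in $L^2$. Here $G_l$ is the polynomial of degree $l$ given by
$$G_l(s)=\mathbb E\big(s+\mathrm i\sqrt{1-s^2}\,U\big)^l,$$
where $U$ is one coordinate of a uniform unit vector in $\mathbb R^{4D}$.

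If $|s|\le\frac12$ and $|U|\le\frac12$, the base of this power has modulus at most $2^{-1/2}$. It always has modulus at most $1$, and $\Pr(|U|>\frac12)\le2e^{-D/2}$. Therefore
$$|G_l(s)|\le3\cdot2^{-D/2}\qquad(l>D,\ |s|\le\tfrac12).\tag{6}$$

*Kernels.* Place $\mathbb S^{4D}$ in the block. Apply the expansion to the $\mathcal H$-valued map $\phi(x)=k(\cdot,x)$, coordinatewise in an orthonormal basis of the separable space $\mathcal H$. Let $\phi(e,s)$ be the average of $\phi$ over $\{x\in\mathbb S^{4D}:x\cdot e=s\}$. Since $\|\phi(x)\|_{\mathcal H}\le1$, orthogonality and (6) give, for uniform $e$,
$$\mathbb E_e\int\Big\|\phi(e,s)-\sum_{l\le D}G_l(s)\phi_l(e)\Big\|_{\mathcal H}^2d\rho(s)\le9\cdot2^{-D}.$$
Fix an $e$ for which the inner integral is at most $9\cdot2^{-D}$. Let $P_s$ be uniform on $\{x\in\mathbb S^{4D}:x\cdot e=s\}$, and let $t(x)=B\,e\cdot x$. Property 1 is clear. Property 2 follows from the Cauchy–Schwarz inequality with
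$$Q(s)=b+\sum_{l\le D}G_l(s)\langle g',\phi_l(e)\rangle_{\mathcal H}.$$

*Networks.* Let $P_s$ be the law of $(u,v)/\sqrt2$, where $u$ is uniform on $\mathbb S^{4D}$ and $v$ is uniform on $\mathbb S^{4D}$ subject to $u\cdot v=s$. In the coordinates of the block, let $t(x)=2B\sum_{i=1}^{4D+1}x_ix_{4D+1+i}$. Each product is half the difference of the squares of two unit linear forms. So (2) gives $\|t\|\le CBD$.

By (1), the function $g'$ is a mixture of products $\phi(u)\tilde\phi(v)$ with $|\phi|=|\tilde\phi|=1$, and the mixture has total variation at most $C\|g\|$. Each product satisfies
$$\mathbb E_{P_s}[\phi(u)\tilde\phi(v)]=\sum_lG_l(s)\,\mathbb E[\phi_l\tilde\phi_l],\qquad\sum_l\big|\mathbb E[\phi_l\tilde\phi_l]\big|\le1 .$$
Truncate at $l=D$, apply (6), and take real parts. ∎

#### Step 4: One component forces an excursion over an exponential window

Let $\xi=B^{-3q/2}$. The *component of degree $D$* draws $s$ as follows, then draws $X\sim P_s$ and $Y$ independently given $s$.

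- **Core, with probability $1-\xi$.** The variable $t=Bs$ takes each of the values $\pm1$ with probability $63/128$, and each of the values $\pm8$ with probability $1/128$. The label has mean $\frac12+\theta\,\mathrm{sign}(t)$.
- **Tail, with probability $\xi$.** The variable $s$ is uniform on $[-\frac12,\frac12]$, and the label has mean $\frac12$.

**Lemma 5.** There are absolute constants $D_0$ and $c_0>0$ with the following property. Let $\mathcal D$ be a balanced mixture that contains a component of degree $D\ge D_0$ with weight $\mu\ge1/D$, and whose remaining mass is orthogonal to that component's block. Let $\max(A^2,D^{40})\le R\le2^{D/4}$, and let $g$ be $\epsilon$-optimal with $\sqrt\epsilon\le c_0\mu$. Then for every $z_1\in\mathbb R$,
$$\mathbb E(|z-z_1|-2\theta)_+\ge c\mu .$$

*Proof.* Write $\mathbb E_{\mathrm c}$ for expectation conditional on the core. Since $J_R(g)\le2$, we have $\|g\|\le2R$, and (4) applies.

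*The conditional mean of $z$ is nearly affine on the core.* Let $Z(s)=\mathbb E_{P_s}z$. Lemma 4 gives a polynomial $Q$ of degree at most $D$ with $\int|Z-Q|\,d\rho\le C2^{-D/4}$. The tail has mass $\mu\xi$, so (4) gives
$$\int_{-1/2}^{1/2}|Z(s)|\,ds\le\big(C/(\mu\xi)\big)^{1/q}\le CDB^{3/2}.$$
The same bound follows for $Q$.

On an interval of length one, the Legendre expansion gives $\sup|Q|\le(D+1)^2\int|Q|$. Markov's inequality for polynomials gives $\sup|Q''|\le4D^4\sup|Q|$. Hence $\sup|Q''|\le CD^7B^{3/2}$. On $|s|\le8/B$, the polynomial $Q$ thus differs from its tangent at $0$ by at most $CD^7B^{-1/2}=C/D$.

Each core point has $\rho$-mass $1/8$, so $Z$ and $Q$ differ there by at most $C2^{-D/4}$. Consequently there are $\alpha,\beta$ such that
$$|Z(t/B)-\alpha-\beta t|\le C/D\qquad(t=\pm1,\pm8).\tag{7}$$

*The residual is nearly orthogonal to $t$ on the core.* Apply Lemma 1(2) to $g_R^*$ with $v=t$. The function $t$ vanishes outside the component, and $R\ge AD^{20}$. So the mean of $(Y-f_R^*)t$ within the component is at most
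$$2\|t\|/(\mu R)\le CAD^{18}/R\le C/D$$
in absolute value.

If $q=1$, the tail contributes at most $\xi B=B^{-1/2}$ to this mean. If $q=2$, it contributes at most $(C/\mu)^{1/2}(\xi B^2)^{1/2}\le C\sqrt{D/B}$, by (4) and the Cauchy–Schwarz inequality. Therefore $|\mathbb E_{\mathrm c}[(Y-f_R^*)t]|\le C/D$.

The core has mass at least $\mu/2$, so (5) gives $\mathbb E_{\mathrm c}|f-f_R^*|\le2\sqrt{2\epsilon}/\mu\le3c_0$. Since $|t|\le8$ on the core,
$$|\mathbb E_{\mathrm c}[(Y-f)t]|\le C/D+24c_0.\tag{8}$$

*These two facts force an excursion.* Let $O=\mathbb E_{\mathrm c}(|z-z_1|-2\theta)_+$. Jensen's inequality at $t=\pm8$ gives $|Z(8/B)-Z(-8/B)|\le4\theta+128\,O$. By (7),
$$|\beta|\le\theta/4+8\,O+C/D .$$
From $|\chi''|\le2$ and $0\le\chi'\le1$ we also have
$$|\chi(z)-\chi(z_1)-\chi'(z_1)(z-z_1)|\le4\theta^2+(|z-z_1|-2\theta)_+ .$$
Note that $\mathbb E_{\mathrm c}t=0$ and $1\le\mathbb E_{\mathrm c}|t|\le\mathbb E_{\mathrm c}t^2\le2$. Using (8), then the last display, then (7), we obtain
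$$\begin{aligned}\theta\le\mathbb E_{\mathrm c}[(Y-\tfrac12)t]&\le\mathbb E_{\mathrm c}[\chi(z)t]+C/D+24c_0\\&\le|\mathbb E_{\mathrm c}[zt]|+8\theta^2+8\,O+C/D+24c_0\\&\le2|\beta|+\theta/4+8\,O+C/D+24c_0\\&\le3\theta/4+24\,O+C/D+24c_0 .\end{aligned}$$
For large $D_0$ and small $c_0$ this gives $O\ge\theta/200$. Multiplying by the mass of the core finishes the proof. ∎

#### Step 5: Covering the tuning range

Let $D_*=\lceil4\log_2R_+\rceil$ and define
$$D_1=\min\big(\lfloor R_-^{1/40}\rfloor,D_*\big),\qquad D_{j+1}=\min\big(\lfloor2^{D_j/160}\rfloor,D_*\big).$$
Stop at the first $m$ with $D_m=D_*$. The windows $[D_j^{40},2^{D_j/4}]$ cover $[R_-,R_+]$.

Since $R_-$ is large, $D_1\ge\log_2R_-\ge\max(D_0,8)$. Every step except possibly the last at least doubles $D_j$, and two such steps take $D_j$ to at least $2^{D_j}$. Hence
$$m\le2H+5,\qquad D_j\ge2^{j+1},\qquad\sum_j(8D_j+2)\le C\log R_+\le d .$$

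Let $\mathcal D$ be the mixture of the components of degrees $D_1,\dots,D_m$, placed in disjoint blocks, with weights
$$\mu_j=\frac1{2m}+\frac{2^{-j-1}}{1-2^{-m}}\ge\max\Big(\frac1{2m},\frac1{D_j}\Big).$$
This distribution is balanced. We work on the event of Lemma 2. Since $m\le2\log^*n+5$ and $n\ge R_-^2$, we can make $m\sqrt{\epsilon_n}$ smaller than any given absolute constant by increasing the constant in the theorem.

Fix $R\in[R_-,R_+]$ and a window containing it. Lemma 1 gives $\mathbb E[(Y-f_R^*)z_R^*]\ge0$. Lemmas 3 and 5 then give $V(f_R^*)\ge c/m$. By (4), (5) and the Lipschitz property of $[z]$, every $\epsilon_n$-optimal score satisfies
$$V(f)\ge V(f_R^*)-C\sqrt{\epsilon_n}\ge c/m.\tag{9}$$
This proves the bound for $\hat f_R$. By Lemma 3 it also holds after clipping.

Finally, let $\tilde z=\alpha\hat z_R+\beta$ be the score after Platt or temperature scaling, and let $\tilde f$ be its prediction.

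- If $|\alpha|\le1$, scaling increases neither the risk nor the penalty. The scaled score is then $\epsilon_n$-optimal, and (9) applies.
- If $|\alpha|>1$, then $(|\tilde z|-2\theta)_+\ge(|\hat z_R-z_1|-2\theta)_+$ with $z_1=-\beta/\alpha$. Optimality of $\tilde z$ among its own multiples gives $\mathbb E[(Y-\tilde f)\tilde z]=0$. Lemma 3, together with Lemma 5 applied to $\hat g_R$, gives $V(\tilde f)\ge c/m$.

This completes the proof of Theorem 1. ∎

**Remark.** For a kernel on the unit sphere of $\ell_2$ that represents linear functions, one can use the infinite uncapped sequence $D_j$ with weights $\mu_j\propto j^{-2}$. The same proof then gives one distribution, independent of $n$, with error at least $c/(\log^*n)^2$ for all large $n$.

### A.2 Proof of Theorem 2

The following lemma replaces closure under post-processing.

**Lemma 6.** Let $N\ge\max(2,r)$ and let $g=b+g'$ satisfy $\|g\|\le N$. Let $\Phi:\mathbb R^r\to[-N,N]$ be $N$-Lipschitz in the $\ell_1$ norm. Then the model contains a scalar function $v$ with
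$$\sup_x|v(x)-\Phi(g'(x))|\le1/N,\qquad\|v\|\le\exp\big(N^{C'_M}\big),$$
where $C'_M$ depends only on $M$.

*Proof.* We define sets $\mathcal A(D,\sigma)$ of functions of degree at most $D$ and size at most $\sigma$.

- For kernels, these are the polynomials $\sum_{l\le D}\langle U_l,x^{\otimes l}\rangle$ with $\sum_l\|U_l\|_2\le\sigma$.
- For networks, they are the real functions $\int e^{\mathrm i\omega\cdot x}d\nu(\omega)$, where $\nu$ is supported on $\|\omega\|_2\le D$ and has total variation at most $\sigma$.

Under addition, sizes add. Under multiplication, degrees add and sizes multiply. We need two further properties.

(a) *Every element of $\mathcal A(D,\sigma)$ has norm at most $C\sigma(1+D)^2e^{MD^2}$.* For kernels this follows from $a_l\ge e^{-Ml^2}$. For networks it follows from (2).

(b) *Each coordinate of $g'$ is uniformly within $\epsilon$ of an element of $\mathcal A(D,CN)$, where $D$ is polynomial in $N/\epsilon$.* For networks, truncate (1). For kernels, the coordinate equals $\sum_l\langle U_l,x^{\otimes l}\rangle$ with $\sum_l\|U_l\|_2^2/a_l\le N^2$. By the Cauchy–Schwarz inequality, its truncation at degree $D$ has size at most $N$ and error at most $N(\sum_{l>D}a_l)^{1/2}$. Regularity gives
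$$\sum_{l>D}a_l\le2\big(\kappa(1)-\kappa(1-1/D)\big)\le2MD^{-1/M}.$$

Apply (b) with $\epsilon=1/(2N^3)$ to obtain an approximation $\tilde g$ of $g'$. It takes values in $[-3N,3N]^r$, and $|\Phi(\tilde g)-\Phi(g')|\le1/(2N)$.

Let $\tilde\Phi$ be the tensor Bernstein polynomial of $\Phi$ on this cube, of degree $n_0=\lceil36N^8\rceil$ in each variable. Its error is at most $3N^2r/\sqrt{n_0}\le1/(2N)$. Put $v=\tilde\Phi(\tilde g)$. The functions $\frac12\pm\tilde g_i/(6N)$ lie in $\mathcal A(D,C)$, so the Bernstein formula shows that $v\in\mathcal A\big(rn_0D,\ N(2C)^{rn_0}\big)$. Now apply (a). ∎

Write $g_j=\hat g_{R_j}$ and $f_j=\hat f_{R_j}$. Put $N_j=2^{2^{R_j}}$, so that $R_{j+1}=2^{N_j}$. Lemma 1 gives $\|g_j\|\le R_j^2$ and $\mathbb E_S\|Y-f_j\|_1\le2K$. We apply Lemma 6 with $N=R_j^5$. If $C_M$ is large enough, the resulting approximants have norm at most $N_j$.

**Approximate orthogonality:** Let $h$ be a test function and let $i\le j$. The map $\nabla\psi$ is $1$-Lipschitz from $\ell_1$ to $\ell_1$. So Lemma 6 approximates each coordinate of $h(f_i)$ to within $R_j^{-5}$, and the resulting vector-valued function has norm at most $KN_j$. By Lemma 1(2),
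$$\big|\mathbb E_S[(Y-f_{j+1})\cdot h(f_i)]\big|\le\frac{2K}{R_j^5}+\frac{2\ell_0KN_j}{2^{N_j}}\le\frac1{R_j}.\tag{10}$$

**Training smooth CE:** For $j\ge1$ we have the pointwise identity
$$\begin{aligned}(Y-f_j)\cdot h(f_j)={}&(f_{j+1}-f_j)\cdot\big(h(f_j)-h(f_{j-1})\big)+(Y-f_{j+1})\cdot h(f_j)\\&+(Y-f_j)\cdot h(f_{j-1})-(Y-f_{j+1})\cdot h(f_{j-1}).\end{aligned}$$
The first term on the right is at most $\|f_{j+1}-f_j\|_1\|f_j-f_{j-1}\|_1$. The means of the other three are bounded by (10). With $\Delta_j^2=\mathbb E_S\|f_{j+1}-f_j\|_1^2$, we get
$$\mathrm{smCE}(f_j,S)\le\Delta_{j-1}\Delta_j+3/R_{j-1}.\tag{11}$$

Next, (3) and parts 2 and 3 of Lemma 1 give
$$L_S(g_j)-L_S(g_{j+1})\ge\mathbb E_S\mathrm{Br}(g_j,g_{j+1})-\frac{2\ell_0R_j^2}{R_{j+1}}\ge\mathbb E_S\mathrm{Br}(g_j,g_{j+1})-\frac1{R_j}.$$
Sum over $j\ge0$ and use $\sum_j1/R_j\le1$.

- For the cross-entropy loss, $L_S(g_0)\le\log K$ and $\mathbb E_S\mathrm{Br}(g_j,g_{j+1})\ge\Delta_j^2/2$.
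- For the squared loss, $L_S(g_0)\le\frac12$ and $\mathbb E_S\mathrm{Br}(g_j,g_{j+1})\ge\Delta_j^2/(2K)$.

In both cases $\sum_j\Delta_j^2\le C\Gamma$. Summing (11) proves the first claim.

**Population smooth CE:** Fix $j\le m$, a test function $h$ and a label $y$. Write $g_j=b+g_j'$. Then $h(f_j)\cdot(y-f_j)=\Phi_y(g_j')$, where
$$\Phi_y(u)=h\big(\nabla\psi(b+\bar u)\big)\cdot\big(y-\nabla\psi(b+\bar u)\big)$$
and $\bar u$ is $u$ clipped to $[-2R_j^2,2R_j^2]^r$.

We have $\|y-\nabla\psi(b+\bar u)\|_1\le R_j^4$. This is clear for the cross-entropy loss. For the squared loss it holds because $\mathbb E_Sg_j=\mathbb E_SY$ implies $\|b\|_\infty\le1+2R_j^2$. So $\Phi_y$ is bounded by $R_j^5$ and is $R_j^5$-Lipschitz.

Since $N_j\le\log_2n$, Lemma 6 shows that $\Phi_y(g_j')$ is uniformly within $1/R_j$ of a member of
$$\mathcal V=\{v:\|v\|\le\log_2n,\ \sup|v|\le\log_2n\}.$$
This class does not depend on $S$. By the standard Rademacher bound and a union bound over labels, with probability at least $1-1/n$,
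$$\sup_{y\in\mathcal Y,\ v\in\mathcal V}\big|(\mathbb E_{\mathcal D}-\mathbb E_S)[\mathbf 1\{Y=y\}\,v(X)]\big|\le C\log n\sqrt{\log(Kn)/n}.$$
Sum over the $K\le\log_2n$ labels and take the supremum over $h$. For all $j\le m$,
$$\mathrm{smCE}(f_j,\mathcal D)\le\mathrm{smCE}(f_j,S)+\frac2{R_j}+\frac{C\log^3n}{\sqrt n}.$$
At $j=\hat\jmath$, the first term on the right is at most $C\Gamma/m$ by the first claim. The other two are at most $C/m$, because $R_{\hat\jmath}\ge m/2$ and $m\le\log_2n$. ∎

### A.3 Proof of Theorem 3

Let $\gamma=\log^{-5}n$ and $\delta=\kappa(1)-\kappa(\gamma)$. For large $n$ we have $a_1/2\le\delta\le1$. The kernel
$$k'(x,x')=\big(\kappa(\gamma\,x\cdot x')-\kappa(0)\big)/\gamma$$
has diagonal at most $1$ and represents unit linear functions with norm at most $a_1^{-1/2}$. Let $\mathcal D'$ be the distribution that Theorem 1 gives for $k'$ with $R_-=\sqrt{(\log n)/2}$ and $R_+=\sqrt n/\log^2n$. This interval has height at most $2$.

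Define $\mathcal D$ by drawing $(X,Y)\sim\mathcal D'$ and replacing $X$ with $(\sqrt\gamma X,\sqrt{1-\gamma}\,e_I)$. Here $e_I$ is an independent, uniformly chosen standard basis vector of $\mathbb R^{n^4}$. With probability at least $1-n^{-2}$, the training indices $I$ are distinct. The Gram matrices of $k$ and $k'$ then satisfy
$$\mathbf G=\kappa(0)\mathbf 1\mathbf 1^\top+\gamma\mathbf G'+\delta\,\mathrm{Id}.$$

The ridge coefficients solve $(\mathbf G+2n\lambda\,\mathrm{Id})\alpha+b\mathbf 1=\mathbf y$ and $\mathbf 1\cdot\alpha=0$. So $(\gamma\alpha,b)$ solves the ridge equations for $k'$ with parameter
$$\lambda'=\big(\lambda+\delta/(2n)\big)/\gamma .$$
For large $n$ and all $0<\lambda\le\log^{-6}n$, we have $\lambda'\in[R_+^{-2},R_-^{-2}]$.

The two ridge predictors agree at every test point whose index does not occur in the sample. The other test points have probability $n^{-3}$. On them the predictors differ by at most $2\|\alpha\|_2\le2\sqrt n/\delta$, where we used $\mathbf G\succeq\delta\,\mathrm{Id}$. Their $L^2(\mathcal D)$ distance is therefore $O(1/n)$. On the event of Lemma 2, the predictor for $k'$ has bounded risk, so the two smooth CEs differ by $O(1/n)$. Theorem 1 now gives the claim. ∎

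### A.4 Proof of Theorem 4

Let $m=\lceil\log_2n\rceil$ and $\delta_j=2^{-jT}$. Let $X$ be uniform on the $2m$ points
$$x_{j,\pm}=\sqrt{1-\delta_j^2}\;e_0\pm\delta_je_j\qquad(1\le j\le m),$$
and let $\eta(x_{j,\pm})=\frac12\pm\theta$. With probability at least $1-1/n$, the empirical frequency of each of the $4m$ labeled points is within a factor $1\pm n^{-1/3}$ of its probability. We work on this event. The loss is nonnegative, so $L_S(g)$ and $L_{\mathcal D}(g)$ agree within the same factor for every $g$.

Let $L_0$ be the risk of the constant prediction $\frac12$. The *gain* of $g$ on pair $j$ is $L_0$ minus the conditional risk of $g$ on that pair. The largest possible gain is a constant $G>0$ that depends only on the loss. The conditional risk equals the risk under fair labels minus $\frac\theta2\big(g(x_{j,+})-g(x_{j,-})\big)$. Hence the gain is also at most $\mathrm{Lip}(g)\,\delta_j$.

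Write $\|W\|^2=\sum_l\|W_l\|_F^2$, so that $\mathrm{Lip}(g)\le(\|W\|^2/T)^{T/2}$. For $1/n\le\lambda\le G/(64Tm)$, choose $j\in\{1,\dots,m\}$ with
$$\frac G{64m}<\lambda T4^j\le\frac G{16m}.$$

**A competitor:** An affine score with slope vector $w$, where $\|w\|_2\le2\cdot2^{jT}$, attains gain $G$ on pairs $1,\dots,j$ and gain $0$ on the others. A network of width two computes it through the identity $\zeta=\mathrm{ReLU}(\zeta)-\mathrm{ReLU}(-\zeta)$, with $\|W\|^2=2T\|w\|_2^{2/T}\le4T4^j$. Its population objective is at most $L_0-(j-\frac14)G/m$.

**Small networks are not optimal:** Fix an integer $j_0$ with $2^{1-j_0}\le G/2$. If $\|W\|^2\le T4^{j-j_0}$, the total gain on the pairs $i\ge j$ is at most $\sum_{i\ge j}2^{(j-j_0-i)T}\le G/2$. The population objective is then at least $L_0-(j-\frac12)G/m$. The gap of $G/(4m)$ between this and the competitor exceeds the sampling error $O(n^{-1/3})$. So every empirical minimizer satisfies
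$$\lambda\|W\|^2>\lambda T4^{j-j_0}\ge c/m .$$

**The penalty is detected as miscalibration:** Multiplying every weight matrix by $1+\epsilon$ multiplies $g-b$ by $(1+\epsilon)^T$. Differentiating the objective in $\epsilon$ and in $b$ gives
$$T\,\mathbb E_S[(Y-f)(g-b)]=2\lambda\|W\|^2,\qquad\mathbb E_S[Y-f]=0 .$$
Hence $\mathbb E_S[(Y-f)z]\ge c/(Tm)$. By (4), $\mathbb E_{\mathcal D}|(Y-f)z|\le C$, so passing from $S$ to $\mathcal D$ changes this mean by $O(n^{-1/3})$. Lemma 3 now gives $\mathrm{smCE}(f,\mathcal D)\ge c/(Tm)$ for large $n$. ∎
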